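# On the VC Dimension of Voting Ensembles of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many patterns an ensemble of $n$ linear classifiers in $\mathbb R^d$ can label arbitrarily. Suppose the ensemble answers 1 when at least $k\le (n+1)/2$ members do. Then its VC dimension is $(\frac12+o(1))\,nd\log_2(nk)$ as $n$ and $d$ tend to infinity, at any relative rate. A similar formula holds for every nonconstant rule that depends only on the number of votes. If every decision must be won by a margin of $s$ votes, the dimension is $(1+o(1))\,nd\log_2(n/s^2)$, provided that $n/s^2$ and $d/s^2$ tend to infinity. The method also shows that networks with $d$ real inputs and one hidden layer of $n$ threshold or ReLU units have VC dimension $(1+o(1))\,nd\log_2 n$ as $n,d\to\infty$.

**Keywords:** Ensembles, Voting Committees, Special Majority, VC Dimension, Representation.

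## 1 Introduction

Matan (1996) asked how much representational power is gained by letting classifiers vote. He found the best and worst performance of a $k$-of-$n$ vote whose members may be any classifiers of given accuracies. The best ensembles win each pattern narrowly and so waste no votes.

We take up the same question for members that are linear classifiers, and measure power by the VC dimension. For unanimity, for simple majority and for weighted votes, this dimension is known to have order $nd\log n$ when $d\ge4$. Bounds up to constant factors therefore cannot tell these rules apart.

We find the leading term, for large $n$ and $d$, for every rule that counts votes (Theorem 1). We also find it for Matan's special majority with an "unknown" response, when the squared margin is small compared with $n$ and $d$ (Theorem 2). Three comparisons follow in the limit $n,d\to\infty$:

- Simple majority has twice the dimension of unanimity.
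- No fixed combining rule, and no use of voting weights, does better than simple majority to leading order.
- A tree of three-member votes, with one member per leaf, does strictly worse.

## 2 A Motivating Example

**Example 1 (Storing permutations)** Give $N=2^b$ members distinct names $\beta\in\{\pm1\}^b$. Order the members in $J$ different ways, and let $p_j\in\{1,\dots,N\}$ be a member's position in the $j$th order. The member has weight vector $(1,\beta,p_1,\dots,p_J)$, and it votes 1 when its inner product with the pattern is positive.

Let $\mathbf e_r$ denote a unit coordinate vector. On the pattern $(a,\frac12\mathbf e_r,-\mathbf e_j)$ the inner product is $a-p_j+\frac12\beta_r$. The number of votes is therefore $a-1$, plus one if the member in position $a$ has $\beta_r=1$. The vote counts reveal all $J$ orders, so each coordinate $p_j$ stores about $N\log_2N$ bits.

To turn these bits into decisions, the $a-1$ surplus votes must be offset. Giving each member a partner that cancels its surplus would waste half of the ensemble. But the surplus is known in advance, so *any* other members can offset it. We will split the ensemble into two teams. Each team stores its own bits and offsets the surplus of the other.

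The full proof must also store arbitrary labels instead of permutations, fit the names into a bounded number of coordinates, and keep the surplus below $k$.

## 3 Dimension Bounds on Voting Ensembles

A *linear classifier* votes 1 on $x\in\mathbb R^d$ if $w\cdot x>w_0$, and 0 otherwise. A set of patterns is *shattered* if every labeling of it is produced by some ensemble. The *VC dimension* is the largest size of a shattered set. We write $\log$ for $\log_2$.

A subset of the patterns is a *cut* if some linear classifier votes 1 exactly on it. By Sauer's lemma, the number of cuts of $m\ge d+1$ patterns is at most

$$\Gamma=\Big(\frac{em}{d+1}\Big)^{d+1}.\tag{1}$$

For any fixed rule for combining $n$ votes, shattering requires $2^m\le\Gamma^n$. This gives the classical counting bound

$$m\le n(d+1)\big(\log n+O(\log\log n)\big).\tag{2}$$

A *counting rule* is a nonconstant function $f:\{0,\dots,n\}\to\{0,1\}$, applied to the number of members voting 1. Let $V(f,d)$ be its VC dimension, and let

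$$\kappa(f)=\max\{\min(k,n+1-k): f(k-1)\ne f(k)\}.$$

**Theorem 1** *For every $\epsilon>0$ there is an $n_0$ such that, for all $n,d\ge n_0$ and every counting rule $f$ on $n$ votes,*

$$(1-\epsilon)\frac{nd}2\log\big(n\kappa(f)\big)\le V(f,d)\le(1+\epsilon)\frac{nd}2\log\big(n\kappa(f)\big).$$

**Proof** Write $k=\kappa(f)$.

**• (Upper Bound)**

We first show that few cuts lie close to a given cut $T_0$. For $m\ge d+1$ patterns and $0<p<1$,

$$\sum_{\text{cuts }T}(1-p)^{|T\triangle T_0|}\le Z\equiv 2^{d+1}\binom m{\lfloor d/2\rfloor}p^{-\lceil d/2\rceil}.\tag{3}$$

Let $\ell_0$ be an affine function that is positive on $T_0$ and negative on the other patterns. The map $x\mapsto-(x,1)/\ell_0(x)$ sends the patterns into a $d$-dimensional affine space, in which every $T\triangle T_0$ is a cut. So we may assume $T_0=\emptyset$. A small perturbation preserves all cuts, so we may also assume general position.

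The affine functions that are nonnegative on $T$ and nonpositive on the other patterns form a pointed cone. An extreme ray of this cone is an oriented hyperplane $H$ through $d$ patterns. The cut $T$ consists of the patterns strictly on the positive side of $H$, say $t(H)$ of them, and some of those $d$ patterns. The sum in (3) is thus at most $2^d\sum_H(1-p)^{t(H)}$.

Following Clarkson and Shor (1989), keep each pattern independently with probability $p$. Then $H$ supports a facet of the convex hull of the kept patterns with probability $p^d(1-p)^{t(H)}$. By the Upper Bound Theorem (McMullen 1970), $r$ points have at most $2\binom r{\lfloor d/2\rfloor}$ such facets. The expectation of this bound is $2\binom m{\lfloor d/2\rfloor}p^{\lfloor d/2\rfloor}$, which proves (3).

Now let $m\ge nd$ patterns be shattered. By (2), $m=O(nd\log n)$. The rule is constant on the counts from $k$ to $n-k$, if there are any, and we may assume that its value there is 1. Hence, on each pattern labeled 0, fewer than $k$ members are in the minority.

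Let $Y$ be the set labeled 0, and let $T_1,\dots,T_n$ be the members' cuts. Then $\sum_{j,j'}|(T_j\triangle T_{j'})\cap Y|\le2knm$. So one of these cuts, call it $T_0$, satisfies

$$\sum_j|(T_j\triangle T_0)\cap Y|\le2km.$$

A uniformly random $Y$ contains less than a quarter of a fixed set of size $t$ with probability at most $e^{-t/8}$. Therefore at least half of all sets $Y$ contain a quarter or more of every set $T\triangle T'$ of size at least $8\ln(2\Gamma^2)$. For these labelings,

$$\sum_j|T_j\triangle T_0|\le S\equiv8km+8n\ln(2\Gamma^2)=O(knd\log n).$$

By (3), at most $\Gamma(1-p)^{-S}Z^n$ tuples of cuts have this property. This number must be at least $2^{m-1}$. Taking $p=1/(2k\log n)$ gives

$$m\le n\lfloor d/2\rfloor\log n+n\lceil d/2\rceil\log k+O(nd\log\log n).$$

Since $k\le n$, the upper bound follows.

**• (Lower Bound)**

After complementing all members if necessary, $f(k-1)\ne f(k)$, where $k\le(n+1)/2$. We construct patterns whose vote counts can be set independently to $k-1$ or $k$. All members have $w_0=0$. Specifying a pattern is then the same as specifying a linear function of the member's weight vector.

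Fix a small $\eta>0$ and a large integer $B\ge1/\eta$. Put

$$[B]=\{1,\dots,B\},\qquad q=\lfloor(1-\eta)B\rfloor,\qquad b=\lfloor(1-\eta)\log B\rfloor.$$

*Step 1: one permutation stores $qb$ arbitrary bits.* There are maps $\phi_1,\dots,\phi_q:[B]\to\{0,1\}^b$ with the following property. For any words $\mu_1,\dots,\mu_q\in\{0,1\}^b$, some permutation $\sigma$ of $[B]$ satisfies

$$\phi_a(\sigma^{-1}(a))=\mu_a\qquad(a=1,\dots,q).\tag{4}$$

Choose the maps at random. By Hall's theorem, a failure requires $h\le q$ indices $a$, with words $\mu_a$, whose preimages together lie in a set of $h-1$ letters. At least $\eta B$ letters lie outside that set. So for large $B$ the probability of failure is at most

$$\sum_{h\ge1}\big(B^3e^{-\eta B^\eta}\big)^h<1.$$

*Step 2: names and addresses.* Given $n_1\ge B^2$ members, choose $L$ with $B^{L+1}\le n_1<B^{L+2}$. Put $G=\lfloor n_1/B^L\rfloor<B^2$ and $N=GB^L\ge(1-\eta)n_1$. We give $N$ of the members the distinct *names*

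$$i=i_0i_1\dots i_L\in[G]\times[B]^L.$$

For each level $\ell=1,\dots,L$, each name prefix $u=i_0\dots i_{L-\ell}$ and each $v\in[B]^{\ell-1}$, we have a *switch* $\sigma_{u,v}$. This is a permutation of $[B]$ that we may choose freely. The switches assign to each name an *address* $v_1\dots v_L$ by

$$v_\ell=\sigma_{i_0\dots i_{L-\ell},\,v_1\dots v_{\ell-1}}(i_{L-\ell+1}).$$

By induction on $\ell$, the map $i\mapsto(i_0\dots i_{L-\ell},\,v_1\dots v_\ell)$ is a bijection. In particular, each address belongs to exactly $G$ members, however the switches are set.

A *probe* of the switch $\sigma_{u,v}$ is specified by an index $a\le q$ and a bit position $r\le b$. Let $A$ be the set of letters $\alpha$ for which bit $r$ of $\phi_a(\alpha)$ is 1. The probe counts the members

- whose name begins with $u\alpha$ for some $\alpha\in A$, and
- whose address begins with $va$.

Exactly one member has name prefix $u$ and address prefix $va$, and the next letter of its name is $\sigma_{u,v}^{-1}(a)$. So the count equals bit $r$ of $\phi_a(\sigma_{u,v}^{-1}(a))$. By (4), all probes can be given arbitrary values in $\{0,1\}$ simultaneously. Each level has $N/B$ switches, and hence at least $(1-3\eta)N\log B$ probes.

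*Step 3: testing names.* Let $Q=100B$. For a name or a name prefix put

$$E(i)=\sum_jQ^{-j}\mathbf e_{i_j}\in\mathbb R^{B^2}.$$

A member's weight vector contains a constant 1 and the *name vector* $\nu(i)=(E(i),\|E(i)\|^2)$. For a prefix $u$ of $j$ letters and a set $A\subseteq[B]$, define the *name test*

$$\psi=\tfrac12+\sum_{\alpha\in A}\xi_\alpha-\|\xi\|^2,\qquad \xi=Q^j\big(E(i)-E(u)\big).\tag{5}$$

This is an affine function of $\nu(i)$. If $i$ begins with $u\alpha$, then $\|\xi-\mathbf e_\alpha\|\le2/Q$. If $i$ does not begin with $u$, then $\|\xi\|\ge Q$. Hence $\psi>\frac14$ on names beginning with $u\alpha$ for some $\alpha\in A$, and $\psi<-\frac14$ on all other names.

*Step 4: testing addresses.* Let $L_2$ be the largest integer in $\{1,\dots,L\}$ with $GB^{L_2}\le k$, or 0 if there is none. Put $L_1=L-L_2$.

Use two systems of switches that share levels $1,\dots,L_1$ and are independent at later levels. Each member then has two addresses $gt$ and $gt'$, with a common head $g$ of length $L_1$. There are $L_1+2L_2=L+L_2$ independent levels. We store both addresses in two coordinates.

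For a word $v$ let $\operatorname{val}(v)=\sum_jv_j\rho^j$, where $\rho>0$ is small. For $|t|\ge|v|$ put

$$\Delta_v(t)=\frac{\operatorname{val}(t)-\operatorname{val}(v)}{\rho^{|v|+1/2}}.\tag{6}$$

As $\rho\to0$, this tends to 0 if $t$ begins with $v$. Otherwise it tends to $+\infty$ or $-\infty$, according as $t$ is lexicographically above or below $v$.

The points $c_g=(\operatorname{val}(g),\operatorname{val}(g)^2)$ lie on a parabola. So for each $g$ there are affine functions $F_g,F_g'$ on the plane, with independent linear parts, that vanish at $c_g$ and are negative at every other $c_{g'}$. A member with addresses $gt,gt'$ stores the point $z\in\mathbb R^2$ defined by

$$F_g(z)=\tau\operatorname{val}(t),\qquad F_g'(z)=\tau\operatorname{val}(t').$$

As $\tau\to0$, we have $z\to c_g$. Each address prefix now has an *address test*, which is an affine function of $z$:

- For a prefix $v$ of length at most $L_1$, take the affine function whose value at each $c_g$ is $-\Delta_v(g)^2$.
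- For a longer prefix $gv$ of the first address, take $(F_g(z)/\tau-\operatorname{val}(v))/\rho^{|v|+1/2}$. It equals $\Delta_v(t)$ for members with head $g$, and it tends to $-\infty$ for all other members as $\tau\to0$. For the second address use $F_g'$.

Choose $\rho$ small and then $\tau$ small. Every address test then has absolute value below $\frac18$ on matching addresses. On all other addresses its absolute value exceeds that of every name test.

For each probe, add its name test and its address test. The sum is positive for exactly

$$c+(\text{value of the probe})\tag{7}$$

named members. For a short prefix, $c=0$. For a prefix $gv$, the number $c$ counts the members with head $g$ whose tail begins with a word of length $|v|$ above $v$. Since every address has $G$ members, $c$ does not depend on the switches. Also $c<GB^{L_2}\le k$.

*Step 5: two teams.* Split the ensemble into teams of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Apply Steps 2–4 to each team with $n_1=\lfloor n/2\rfloor$. Use $J=\lfloor(d-B^2-7)/2\rfloor$ pairs of address coordinates, with independent switches for each pair and each team.

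Add five more coordinates. The first marks the unnamed members, and a large negative coefficient makes them vote 0 on their own team's probes. The other four are $(1,r,0,0)$ for the $r$th member of the first team, and $(0,0,1,r)$ for the $r$th member of the second.

To a probe of one team, add the linear function that is zero on that team and equals $\Lambda(k-\frac12-c-r)$ on the $r$th member of the other team. For large $\Lambda$, exactly $k-1-c$ members of the other team vote 1. Here we use $0\le k-1-c\le\lfloor n/2\rfloor$.

By (7), the total vote is $k-1$ plus the value of the probe. The patterns do not depend on the switches, so they are shattered. Their number is at least

$$2J(1-3\eta)N(L+L_2)\log B.$$

Finally, $B^L>n_1/B^2$ and $B^{L_2}\ge k/B^3$. So for large $n$ and $d$ this number is at least $(1-O(\eta))\frac{nd}2\log(nk)$. ∎

Matan's *special majority* classifier gives an answer only when at least $k>n/2$ members support it, and responds "unknown" otherwise. Write votes and labels as $\pm1$, and put $s=2k-n$. A pattern $x$ with label $y$ is then classified correctly when

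$$y\sum_jh_j(x)\ge s.$$

Let $V_s(n,d)$ be the largest number of patterns on which this can be achieved for every labeling.

**Theorem 2** *For every $\epsilon>0$ there is a $C$ such that, whenever $s\ge1$ and $n,d\ge Cs^2$,*

$$(1-\epsilon)\,nd\log\frac n{s^2}\le V_s(n,d)\le(1+\epsilon)\,nd\log\frac n{s^2}.$$

Repeating each member $s$ times would lose a factor $s$. The following lemma supplies the margin while losing almost no stored bits.

**Lemma 1** *For every $\eta\in(0,\frac1{10})$ there is a $c_1>0$ with the following property. Let $b$ be sufficiently large, and let $R$ be sufficiently large in terms of $b$. Then there are $M\ge(1-5\eta)Rb$ and maps $\chi_{jr}:\{0,1\}^b\to\{\pm1\}$, for $j\le M$ and $r\le R$, such that for every $y\in\{\pm1\}^M$ some words $\mu_1,\dots,\mu_R$ satisfy*

$$y_j\sum_r\chi_{jr}(\mu_r)\ge c_1\sqrt R\qquad\text{for all }j.$$

**Proof** We choose small constants $\theta$, $\zeta\le\eta$ and $\omega$ in that order, followed by $b$ and $R$. The first $R_1=R-\lfloor\zeta R\rfloor$ words will nearly achieve the margin. The remaining $R_2=\lfloor\zeta R\rfloor$ will repair the shortfall.

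*Two overlapping sums.* Let $P$ be the probability that a sum of $R_1$ random signs is at least $\theta\sqrt{R_1}$. Let $P_h$ be the probability that this happens for two such sums sharing exactly $h$ terms. For small $\theta$ and large $R_1$ we claim

$$P\ge2^{-1-\eta},\qquad P_h\le P^{2-h/R_1}\quad(0\le h\le R_1).\tag{8}$$

The Fourier expansion of the symmetric event gives $P_h=\sum_t\binom htw_t$ with $w_t\ge0$. So $P_h/P^2$ is convex in $h$, with endpoint values 1 and $1/P$.

Let $R_1\to\infty$ and then $\theta\to0$. By the central limit theorem, $P\to\frac12$, and at $h=\lceil0.6R_1\rceil$,

$$P_h/P^2\to1+\tfrac2\pi\arcsin0.6<1.41.$$

Consider the tangents to $\lambda\mapsto P^{-\lambda}$ at 0 and at 1. Their values at $0.6$ tend to $1+0.6\ln2>1.415$ and $2(1-0.4\ln2)>1.44$. By convexity, $P_h/P^2$ lies below one of the two tangents at each $\lambda=h/R_1$. Both tangents lie below $P^{-\lambda}$, which proves (8).

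*The first $R_1$ words.* Put $b_1=\lfloor(1-\eta)b\rfloor$ and $M=\lfloor(1-2\eta)R_1b_1\rfloor$. Choose all values $\chi_{jr}(\mu)$, $r\le R_1$, independently and uniformly. Fix $y$, and fix a common value for the last $b-b_1$ bits of all the words. Minimizing over the other bits, let

$$\Phi=\min_\mu\sum_j\Big(\theta-\frac{y_j}{\sqrt{R_1}}\sum_{r\le R_1}\chi_{jr}(\mu_r)\Big)_+^2.$$

Let $X$ count the tuples $\mu$ for which this sum is zero. By (8),

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_h\binom{R_1}h2^{-b_1h}P^{-Mh/R_1}\le\exp(R_12^{-\eta b_1}).$$

Thus $\Pr(\Phi=0)\ge\exp(-R_12^{-\eta b_1})$.

Let $\Phi_j$ be the minimum with term $j$ omitted. Evaluating term $j$ at a minimizer for $\Phi_j$ gives $0\le\Phi-\Phi_j\le2+2U^2$. Conditionally on the other terms, $U$ is a normalized sum of random signs. Hence $e^{(\Phi-\Phi_j)/8}$ has conditional mean at most 2.

Exposing the terms one at a time therefore gives a martingale for $\Phi$ with uniformly subexponential differences. By Bernstein's inequality, for an absolute $c_0>0$,

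$$\Pr\big(|\Phi-\mathbb E\Phi|\ge M/b^2\big)\le2e^{-c_0M/b^4}.$$

For large $b$ and $R$ this is smaller than $\Pr(\Phi=0)$. So $\mathbb E\Phi\le M/b^2$, and $\Phi>2M/b^2$ has probability at most $2e^{-c_0M/b^4}$.

The different values of the last $b-b_1$ bits give at least $2^{\eta b}$ independent trials. The probability that they all fail is below $2^{-M}$. So one choice of the maps works for every $y$. With this choice, the vector of shortfalls from the margin $\theta\sqrt{R_1}$ has Euclidean norm at most $R\sqrt{2/b}\le\omega R$.

*The remaining words.* We claim that some $R\times R_2$ sign matrix $A$ has the following property:

$$\|t\|_2\le\omega R\ \Longrightarrow\ \|Az-t\|_\infty\le\tfrac14\theta\sqrt R\ \text{ for some }z\in\{\pm1\}^{R_2}.\tag{9}$$

Any $z\in[-1,1]^{R_2}$ can be rounded to a sign vector while changing each entry of $Az$ by $O(\sqrt{R_2\ln(2R/R_2)})$ (Spencer 1985; Lovász, Spencer & Vesztergombi 1986). For small $\zeta$ this is at most $\theta\sqrt R/8$. By the separation theorem, it remains to show that every unit vector $\lambda$ satisfies

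$$\|A^T\lambda\|_1+\tfrac18\theta\sqrt R\,\|\lambda\|_1\ge\omega R.$$

Only unit vectors with $\|\lambda\|_1\le\omega'\sqrt R$, where $\omega'=8\omega/\theta$, need attention. Choose $A$ at random. Khintchine's inequality gives $\mathbb E\|A^T\lambda\|_1\ge R_2/\sqrt2$. By symmetrization and contraction (Ledoux & Talagrand 1991), the expected largest downward deviation is at most $2\,\mathbb E\sup_\lambda W\cdot\lambda$, where each $W_j$ is a sum of $R_2$ random signs.

Truncate the entries of $W$ at $T=\sqrt{R_2/\omega'}$, and use $\mathbb EW_j^4\le3R_2^2$. This gives

$$\mathbb E\sup_\lambda W\cdot\lambda\le T\omega'\sqrt R+\sqrt{3R}\,R_2/T\le3\sqrt{\omega'RR_2}.$$

For small $\omega$, some $A$ therefore has $\|A^T\lambda\|_1\ge R_2/2\ge\omega R$ for all these $\lambda$. This proves (9).

Divide the indices $j$ into $b$ groups of size at most $R$, and identify the indices of each group with distinct rows of $A$. On group $g$, the $r$th remaining word contributes $A_{jr}$ times its $g$th bit, read as a sign. Apply (9) in each group to the shortfalls multiplied by the labels. Every margin becomes at least $\theta\sqrt{R_1}-\theta\sqrt R/4\ge\theta\sqrt R/4$. ∎

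**Proof of Theorem 2**

**• (Upper Bound)**

Let $m\ge nd\log(n/s^2)$ patterns be shattered with margin $s$. Fix a small $\eta$ and put $\delta=\eta^3s^2/n$. By Haussler (1995), there is a set of at most $e(d+2)(2e/\delta)^{d+1}$ cuts such that every cut differs from one of them on at most $\delta m$ patterns.

Fix $n$ such cuts, with vote vectors $h_1^0,\dots,h_n^0$. Let $\mathcal Y$ be the set of labelings produced with margin $s$ by ensembles in which each $h_j$ differs from $h_j^0$ on at most $\delta m$ patterns.

Let $\xi\in\{\pm1\}^m$ be uniformly random. Dudley's entropy integral and Haussler's bound give

$$\mathbb E\sup_{h_j}\xi\cdot h_j=O\Big(\sqrt{\delta md\ln(e/\delta)}\Big).$$

Each $y\in\mathcal Y$ is obtained by clipping $\sum_jh_j/s$ to $[-1,1]$. So contraction gives

$$\mathbb E\sup_{y\in\mathcal Y}\xi\cdot y=O\Big(\frac ns\sqrt{\delta md\ln(e/\delta)}\Big)\le\eta m$$

when $\eta$ is small and $n/s^2$ is large.

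If $\mathcal Y$ shatters $v$ patterns, then matching $\xi$ on those patterns shows that the left side is at least $v$. By Sauer's lemma, $|\mathcal Y|\le2^{H(\eta)m}$, where $H$ is the binary entropy. Summing over the choices of $h_1^0,\dots,h_n^0$,

$$(1-H(\eta))\,m\le n(d+1)\big(\log(n/s^2)+O(\log(1/\eta))\big).$$

**• (Lower Bound)**

Take $B$ so large that Lemma 1 applies with the $b$ of Step 1. Choose $R=O(s^2)$ large enough for the lemma and for $c_1\sqrt R\ge s+1$.

Divide each team into $R$ groups of $n_1=\lfloor n/(2R)\rfloor$ members, leaving the rest unnamed. Apply Steps 2–4 to each group, this time with $L_1=0$. The groups share the address coordinates but have independent switches. Each group keeps $(1,\nu(i))$ in its own block of $B^2+2$ coordinates and is zero in the other blocks. Since $d\ge Cs^2$, at least $(1-\eta)d$ coordinates remain for addresses.

Fix a team, an address coordinate, a switch position $(u,v)$ and an index $a\le q$. Group $r$ stores an arbitrary word $\mu_r$ there. For each $j\le M$, form a pattern by adding the address test for $va$ to $R$ name tests, one in each block. The $r$th name test uses the prefix $u$ and the set $\{\alpha:\chi_{jr}(\phi_a(\alpha))=1\}$.

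The number of positive votes in the team is

$$c+\frac R2+\frac12\sum_r\chi_{jr}(\mu_r),$$

where $c$ does not depend on the switches and $c+R\le n/2$. As in Step 5, the other team can supply $c'$ positive votes with $|c+c'+R/2-n/2|\le\frac12$. The sum of all $n$ votes is then within 1 of $\sum_r\chi_{jr}(\mu_r)$.

By Lemma 1, all these patterns are shattered with margin $s$. Their number is at least

$$2(1-\eta)d\cdot L\cdot\frac NB\cdot qM\ge(1-O(\eta))\,nd\log B^L.$$

Since $B^L>n_1/B^2$, we have $\log B^L\ge\log(n/s^2)-O_\eta(1)$. ∎

## 4 Examples & Ramifications

In Examples 2, 4 and 5, $o(1)$ refers to $\min(n,d)\to\infty$.

**Example 2 (Unanimity and majority)** Unanimity has $\kappa=1$. So unions or intersections of $n$ halfspaces have VC dimension $(\frac12+o(1))\,nd\log n$.

Simple majority has $\kappa=(n+1)/2$, and its dimension is $(1+o(1))\,nd\log n$. Parity has the same leading term. By (2), no fixed combining rule has a larger one.

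**Example 3 (Ensemble size)** If every pattern is won by $s$ votes, the members' average performance is at least $\frac12+\gamma$, where $\gamma=s/(2n)$. In the range of Theorem 2,

$$V_s(n,d)=(1+o(1))\,nd\log\frac1{4\gamma^2n}.$$

The case $s=1$ is equality in Matan's bound $n\ge1/(2\gamma)$ for a perfect ensemble. The logarithm measures how far $n$ lies below $1/\gamma^2$, the scale of the ensembles produced by boosting (Freund 1995). A margin $s=n^{o(1)}$ costs nothing to leading order, as long as $d/s^2\to\infty$.

**Example 4 (Hierarchies)** Combine $n=3^h$ members by a complete tree of three-member votes. Matan showed that such trees can amplify performance more than a flat vote can. Their VC dimension is nevertheless smaller.

Let $\Pi_h(m)$ be the largest number of labelings that the tree produces on at most $m$ patterns. Some two subtrees of the root agree on at least a third of the patterns, and the third subtree is irrelevant there. Hence

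$$\Pi_h(m)\le\Pi_{h-1}(m)^2\,\Pi_{h-1}(2m/3).$$

For $m\ge n(d+1)$, induction from (1) gives

$$\log\Pi_h(m)\le n(d+1)\Big(\log\frac{em}{d+1}-\frac h3\log\frac32\Big).$$

The dimension is therefore at most $(0.877+o(1))\,nd\log n$.

**Example 5 (One hidden layer)** Consider the classifiers

$$\sum_{j=1}^na_j\,\varphi(w_j\cdot x-t_j)>a_0,$$

with all parameters real. Here $\varphi$ is either the threshold function or the ReLU $\max(0,\cdot)$. *In both cases the VC dimension is $(1+o(1))\,nd\log n$.*

For the upper bound, fix the $n$ cuts. The outputs on the patterns are then linear in at most $W=n(d+1)+1$ parameters. So $2^m\le\Gamma^n(em/W)^W$ for $m\ge W$, and (2) follows again. For threshold units, the lower bound is Theorem 1.

For ReLU units, take one team with $n_1=\lfloor(1-\eta)n\rfloor$, and give its named members output weight 1. Keep only the first $L'$ levels, where $L'$ is largest with $B^{L'}\le n/\log^2n$. Each of $d-B^2-2$ coordinates stores the value $\operatorname{val}$ of an independent address of length $L'$, and is tested by (6).

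We cancel the surplus output using a few extra units. Let $D=B^2+1$, and consider the $D+1$ name vectors $5\mathbf e_D$ and $5\mathbf e_D+\mathbf e_t$, for $t\le D$. Every name test (5), viewed as an affine function of $\nu$, is below $-\frac14$ at these points. The corresponding vectors $(1,\nu)$ form a basis of $\mathbb Z^{D+1}$.

For each address, provide one extra unit for each of these name vectors and each output weight $\pm2^rQ^{-2L}$, where $0\le r\le O(\log n)$. For fixed $B$, this takes $O(n/\log n)$ units.

The sum of $(1,\nu(i))$ over the members with a given address is $Q^{-2L}$ times an integer vector with entries $n^{O(1)}$. By binary expansion, some subset of that address's extra units cancels it exactly. In each address coordinate, give that subset the address. Give the other extra units the value $-1$, which makes them inactive. Now $\sum_ja_j(1,\nu_j)=0$ over the units at every address.

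Take $\rho$ small enough for these units too, and consider a probe.

- Units at higher addresses are all active, and their total output is zero.
- Units at lower addresses are inactive.
- At matching addresses, only a member counted by the probe is active, and its output exceeds $\frac18$.

With $a_0=\frac1{16}$, the probes are shattered. There are at least $(1-O(\eta))\,nd\log n$ of them.

**Example 6 (Fixed dimension)** *For every fixed $d\ge2$, simple majority has VC dimension at least $(\frac14-o(1))(d-1)\,n\log n$ as $n\to\infty$ through odd values.*

Use the switches of Step 2 with two letters. Take $2^L$ of order $n/\log n$, and take $N=G2^L\le(n-1)/2$ as large as possible. Let $X(i)$ be the lexicographic rank of the name $i$, and let $v^1,\dots,v^{d-1}$ be independent addresses. The member votes 1 when

$$\sum_{j<d}\operatorname{val}(v^j)x_j+x_d+X(i)>0.$$

For each switch $(u,v)$ of coordinate $j$, choose the pattern that makes the left side equal to $\Delta_{v1}(v^j)+X(i)-X^*$. Here $X^*$ separates the ranks of the names beginning with $u1$ from those beginning with $u2$. For small $\rho$, the number of votes is a known constant, plus one if this switch is the transposition.

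A second team, with identity switches and reversed votes, makes the total $N$ or $N+1$. Fill the remaining places with members that are constant on the patterns, one more voting 0 than voting 1. This shatters $(d-1)LN/2$ patterns. By (2), the order is $n\log n$ even in the plane.

## 5 Related work

The counting bound is classical (Baum & Haussler 1989; Blumer et al. 1989). Maass (1994) showed that its logarithm is needed for deeper threshold networks.

The closest earlier result is due to Sakurai (1993); see also Anthony and Bartlett (1999). He proved a lower bound of order $nd\log n$ for one hidden threshold layer when $d$ is large compared with $\log n$. To our knowledge, the best leading constant known was $\frac12$, against 1 in the upper bound. The idea of reading a unit's name from a cluster of patterns comes from that construction. For ReLU networks of bounded depth, bounds up to constant factors are given by Bartlett et al. (2019).

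Csikós, Mustafa and Kupavskii (2019) proved that unions of $n$ halfspaces have dimension $\Theta(nd\log n)$ for $d\ge4$. For $d\le3$ the dimension of such unions is linear in $n$. Their work builds on the dyadic construction of Pach and Tardos (2013), and our probes adapt its pairs of prefixes.

Lemma 1 combines a second-moment argument like those for sparse regression codes (Venkataramanan, Joseph & Tatikonda 2014) with an estimate in the style of Kashin (1977). Reserving some variables for repairs is an idea of Kim and Roche (1998).

Shattering with a margin, but with no limit on the number of members, is studied by Alon et al. (2021) and by da Cunha, Larsen and Zou (2026). The storage capacity of committees on *random* patterns is a different quantity (Monasson & Zecchina 1995; Stojnic 2023), which our results do not determine.

## 6 Discussion

For large ensembles in high dimension, the VC dimension of a counting rule is fixed to leading order by one number: how close to an even split its decision changes. The extremal ensembles follow Matan's principle of wasting no votes. Every pattern in Theorem 1 is decided by a single vote, and the members that balance one team's patterns also store labels of their own.

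The shattered patterns are specially chosen and use many numerical scales, so the lower bounds need not describe typical data. We have not determined the leading constant for fixed $d$, or for the hierarchy of Example 4. The condition $d\ge Cs^2$ in Theorem 2 is needed only for the lower bound, and we do not know whether $d\to\infty$ alone would suffice.

## References

Alon, N.; Gonen, A.; Hazan, E.; and Moran, S. 2021. Boosting simple learners. In *STOC*.

Anthony, M., and Bartlett, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bartlett, P. L.; Harvey, N.; Liaw, C.; and Mehrabian, A. 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

Baum, E. B., and Haussler, D. 1989. What size net gives valid generalization? *Neural Computation* 1:151–160.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* 36:929–965.

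Clarkson, K. L., and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4:387–421.

Csikós, M.; Mustafa, N. H.; and Kupavskii, A. 2019. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.

da Cunha, A.; Larsen, K. G.; and Zou, L.-Y. 2026. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.

Freund, Y. 1995. Boosting a weak learning algorithm by majority. *Information and Computation* 121:256–285.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A* 69:217–232.

Kashin, B. S. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* 41:334–351.

Kim, J. H., and Roche, J. R. 1998. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56:223–252.

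Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European J. Combin.* 7:151–160.

Maass, W. 1994. Neural nets with superlinear VC-dimension. *Neural Computation* 6:877–884.

Matan, O. 1996. On voting ensembles of classifiers (extended abstract). In *AAAI-96 Workshop on Integrating Multiple Learned Models*.

McMullen, P. 1970. The maximum numbers of faces of a convex polytope. *Mathematika* 17:179–184.

Monasson, R., and Zecchina, R. 1995. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. *Phys. Rev. Lett.* 75:2432.

Pach, J., and Tardos, G. 2013. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26:645–658.

Sakurai, A. 1993. Tighter bounds of the VC-dimension of three-layer networks. In *World Congress on Neural Networks*, volume 3, 540–543.

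Spencer, J. 1985. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289:679–706.

Stojnic, M. 2023. Capacity of the treelike sign perceptrons neural networks with one hidden layer – RDT based upper bounds. arXiv:2312.08244.

Venkataramanan, R.; Joseph, A.; and Tatikonda, S. 2014. Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inform. Theory* 60:3254–3264.
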